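# A short proof of the moment bound for tempered case-deletion weights

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Case deletion; cross-validation; hat matrix; importance sampling; sequential Monte Carlo.

*MSC 2020:* Primary 62F15; secondary 62J20, 65C05.

*Abstract:* For the normal linear model with proper independent priors, Bornn, Doucet & Gottardo (2010) gave conditions on leverage, sample size, residuals and step size under which tempering towards a case-deleted posterior produces importance weights with a finite $r$th moment. This note gives a short, self-contained proof of their theorem. The leverage and residual conditions are merged into one eigenvalue bound, from which it follows that the tempered likelihood is bounded. The proof covers every proper prior and allows a slightly weaker condition on the sample size.

*Résumé:* Pour le modèle linéaire gaussien muni de lois a priori propres et indépendantes, Bornn, Doucet & Gottardo (2010) ont donné des conditions sur le levier, la taille de l'échantillon, les résidus et le pas sous lesquelles la suppression tempérée d'observations produit des poids d'importance ayant un moment d'ordre $r$ fini. Cette note en propose une démonstration courte et autonome. Les conditions sur le levier et les résidus sont réunies en une seule borne spectrale, dont il découle que la vraisemblance tempérée est bornée. L'argument vaut pour toute loi a priori propre et affaiblit légèrement la condition sur la taille de l'échantillon.

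## 1. INTRODUCTION AND MOTIVATION

Bayesian cross-validation calls for one posterior distribution per training set. Reweighting a single sample from the full-data posterior is much cheaper than refitting, but the weights can have infinite variance. Peruggia (1997) studied this failure for the deletion of one observation in a linear model. Epifani, MacEachern & Peruggia (2008) extended the analysis to several observations, general moments and several classes of priors. For a normal prior and known error variance, Silva & Zanella (2022) characterize the failure in the leave-one-out case through a Bayesian version of leverage.

One remedy is to remove the test observations gradually with a sequential Monte Carlo sampler (Del Moral, Doucet & Jasra, 2006). This was proposed by Bornn, Doucet & Gottardo (2010), and Han & Gelman (2025) develop an adaptive version for hierarchical models. Theorem 1 of Bornn et al. (2010) supports the method in the normal linear model with proper independent priors: under three conditions on the data, steps below an explicit size give weights with a finite $r$th moment.

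The only proof of that theorem known to us is the original one, which adapts the arguments of Peruggia and of Epifani et al. For each tempering exponent, it completes a square in the regression coefficients and uses the Woodbury identity to show that a downdated Gram matrix is positive definite. It then identifies the minimum of the quadratic with an adjusted residual sum of squares, by a matrix calculation that is not displayed, and appeals to the monotonicity of this quantity in the exponent. Quoting the moment results of Epifani et al. (2008) instead would only move the work elsewhere, and would add restrictions on the prior.

Our observation is that the minimum never has to be computed. Every vector $\mathbf y-\mathbf X\boldsymbol\beta$ lies in the span of the predictors and the response. On that space, the fraction of squared length carried by the deleted observations is at most an eigenvalue $\kappa$, and one use of the Cauchy–Schwarz inequality bounds $\kappa$ from the hypotheses. This treats all exponents at once, without the completed square, the Woodbury identity, the calculation of the minimum or the monotonicity argument.

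Section 2 describes the model and the tempered weights. Section 3 states the theorem and applies it to the choice of step size, and Section 4 discusses unequal steps. The proofs are given in full in the Appendix.

## 2. TEMPERED CASE DELETION

Let $\mathbf y\mid\boldsymbol\beta,\sigma^2\sim N_n(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$, where $\mathbf X$ is an $n\times p$ matrix of rank $p\ge1$, and let $\pi$ be the prior distribution of $\Theta=(\boldsymbol\beta,\sigma^2)$. A set $S$ of $s\ge1$ observations is to be deleted. For a vector in $\mathbb R^n$, the subscript $S$ selects the coordinates in $S$.

Write $\mathbf u=\mathbf y-\mathbf X\boldsymbol\beta$. Up to constant factors, the full likelihood is $f$ and the case-deleted likelihood is $fw$, where

$$
f(\Theta)=\sigma^{-n}\exp\left\{-\frac{\|\mathbf u\|^2}{2\sigma^2}\right\},\qquad
w(\Theta)=\sigma^{s}\exp\left\{\frac{\|\mathbf u_S\|^2}{2\sigma^2}\right\}.
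$$

The unnormalized posteriors $q=f\pi$ and $q_{\setminus S}=fw\pi$ are joined by the path

$$
q_\gamma=q^{1-\gamma}q_{\setminus S}^{\gamma}=fw^\gamma\pi,\qquad \gamma=0,\epsilon,2\epsilon,\ldots,1,
$$

where $1/\epsilon$ is a positive integer. The importance weight for each step is $w^\epsilon$. When $q_\gamma$ can be normalized, the $r$th moment of this weight under $q_\gamma$ is

$$
\frac{Z(\gamma+r\epsilon)}{Z(\gamma)},\qquad\text{where}\quad Z(t)=\int fw^t\,\mathrm d\pi. \tag{1}
$$

The task is therefore to show that $Z$ is finite on a long enough interval. This reduction to the exponent $\gamma+r\epsilon$ is also the starting point of Bornn et al. (2010).

## 3. FINITE MOMENTS OF THE WEIGHTS

Let $H=\mathbf X(\mathbf X^{\mathrm T}\mathbf X)^{-1}\mathbf X^{\mathrm T}$ be the hat matrix, $\mathbf e=\mathbf y-H\mathbf y$ the least-squares residual, and $\mathrm{RSS}=\|\mathbf e\|^2$. Let $H_S$ be the $s\times s$ principal submatrix of $H$ indexed by $S$, with largest eigenvalue $\lambda_H$. Following Epifani et al. (2008), define

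$$
\mathrm{RSS}^*_{\setminus S}(t)=\mathrm{RSS}-t\,\mathbf e_S^{\mathrm T}(\mathbf I-tH_S)^{-1}\mathbf e_S
$$

whenever the inverse exists.

**Theorem 1.** *In the model of Section 2, let $\pi$ be proper, let $r>1$, and suppose that $\mathrm{RSS}^*_{\setminus S}(1)$ is defined and positive. Then there exists $\alpha>1$ such that*

$$\lambda_H<1/\alpha, \tag{2a}$$

$$n-\alpha s\ge0, \tag{2b}$$

$$\mathrm{RSS}^*_{\setminus S}(\alpha)>0. \tag{2c}$$

*For every such $\alpha$ and every step size satisfying*

$$\epsilon\le\frac{\alpha-1}{r-1}, \tag{3}$$

*all of $q_0,q_\epsilon,\ldots,q_1$ can be normalized, and the weight $w^\epsilon$ has a finite $r$th moment under $q_\gamma$ for $\gamma=0,\epsilon,\ldots,1-\epsilon$.*

This contains Theorem 1 of Bornn et al. (2010). Their statement assumes in addition that $\boldsymbol\beta$ and $\sigma^2$ are independent under the prior, that $n-\alpha s>2$, and that (3) is strict. The proof also supplies an $\alpha$ with $n-\alpha s>2$ whenever that is possible, namely when $n-s>2$.

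The proof rests on the quantity

$$
\kappa=\text{the largest eigenvalue of }\ H_S+\frac{\mathbf e_S\mathbf e_S^{\mathrm T}}{\mathrm{RSS}}. \tag{4}
$$

The matrix in (4) is a block of $H+\mathbf e\mathbf e^{\mathrm T}/\mathrm{RSS}$, the hat matrix of the augmented design $(\mathbf X,\mathbf y)$. Appending the response to the design is a classical device in regression diagnostics (Andrews & Pregibon, 1978; Gray & Ling, 1984). It is useful here because (2a) and (2c) together say that $\alpha\kappa<1$. This is an instance of the standard Schur complement criterion for positive definiteness, and we verify it directly.

### 3.1. Application to the Choice of Step Size

The best step size offered by Theorem 1 comes from taking $\alpha$ as large as possible. The following result, which is not needed for the theorem, gives the limit in closed form. It also shows that no larger step size is valid for all proper priors.

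**Proposition 1.** *In the model of Section 2, let $r>1$ and suppose that $\mathrm{RSS}^*_{\setminus S}(1)$ is defined and positive. Put $\alpha^*=\min\{1/\kappa,\ n/s\}$, with $1/0=\infty$.*

*(i) Conditions (2a)–(2c) all hold when $1<\alpha<\alpha^*$, and at least one fails when $\alpha>\alpha^*$.*

*(ii) Let $\boldsymbol\beta$ be standard normal and $\log\sigma$ independently standard Cauchy under the prior. If $\epsilon>(\alpha^*-1)/(r-1)$, then $w^\epsilon$ has an infinite $r$th moment under $q_{1-\epsilon}$.*

For leave-one-out cross-validation, with $S=\{i\}$, no eigenvalue computation is required, since $\kappa=H_{ii}+e_i^2/\mathrm{RSS}$. The mechanisms of divergence behind (ii) are those identified by Epifani et al. (2008, Theorem 3.1 and Corollary 3.1).

## 4. EXTENSIONS AND CONCLUSIONS

The steps need not be equal. Under the hypotheses of Theorem 1, the proof shows that $0<Z(t)<\infty$ throughout $[0,\alpha]$. By (1), a step from $\gamma$ to $\gamma'$, where $0\le\gamma<\gamma'\le1$, has a weight with finite $r$th moment whenever

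$$
\gamma+r(\gamma'-\gamma)\le\alpha.
$$

For $0<r\le1$ this is no restriction. For $r>1$, taking the longest such step each time gives

$$
\gamma_k=\min\left\{1,\ \alpha\left[1-(1-1/r)^k\right]\right\},\qquad k=0,1,2,\ldots
$$

For example, take $r=2$ and $\alpha=1.1$, just below the value $1.103$ that Bornn et al. (2010) report for their pollution data. Condition (3) calls for ten equal steps, while the schedule $0,\ 0.55,\ 0.825,\ 0.9625,\ 1$ has four.

Like the original theorem, these statements concern the finiteness of the moments of the weights. They do not bound the error of a sampler with finitely many particles. The proof does explain why so little is required of the prior: conditions (2a)–(2c) make the integrand in (1) bounded, so any probability measure integrates it.

## APPENDIX

*Proof of Theorem 1.* The eigenvalues of $H_S$ lie in $[0,1]$ and $\mathbf I-H_S$ is invertible, so $\lambda_H<1$. This forces $s<n$, since $H$ itself has eigenvalue 1. Thus (2a)–(2c) hold strictly at $\alpha=1$, and by continuity they hold for all $\alpha>1$ close enough to 1. The same is true of $n-\alpha s>2$ if $n-s>2$.

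Now fix any $\alpha>1$ satisfying (2a)–(2c). By (2a), $A=\mathbf I-\alpha H_S$ is positive definite. By (2c), $\mathrm{RSS}>\alpha\,\mathbf e_S^{\mathrm T}A^{-1}\mathbf e_S\ge0$. For every unit vector $\mathbf v\in\mathbb R^s$, the Cauchy–Schwarz inequality gives

$$
\alpha(\mathbf e_S^{\mathrm T}\mathbf v)^2
\le\alpha(\mathbf e_S^{\mathrm T}A^{-1}\mathbf e_S)(\mathbf v^{\mathrm T}A\mathbf v)
<\mathrm{RSS}\,(1-\alpha\,\mathbf v^{\mathrm T}H_S\mathbf v).
$$

Dividing by RSS and taking $\mathbf v$ to be a leading eigenvector in (4), we obtain $\alpha\kappa<1$.

Let the columns of $U$ be an orthonormal basis of the column space of $\mathbf X$, followed by the unit vector $\mathbf e/\sqrt{\mathrm{RSS}}$, which is orthogonal to them. Let $U_S$ consist of the rows of $U$ indexed by $S$. Then $U_SU_S^{\mathrm T}$ is the matrix in (4), so $U_S$ has operator norm $\sqrt\kappa$. For any $\boldsymbol\beta$, the vector $\mathbf u=(H\mathbf y-\mathbf X\boldsymbol\beta)+\mathbf e$ equals $U\mathbf z$ for some $\mathbf z$ with last coordinate $\sqrt{\mathrm{RSS}}$. Hence, for $0\le t\le\alpha$,

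$$
\|\mathbf u\|^2-t\|\mathbf u_S\|^2
=\|\mathbf z\|^2-t\|U_S\mathbf z\|^2
\ge(1-\alpha\kappa)\|\mathbf z\|^2
\ge(1-\alpha\kappa)\,\mathrm{RSS},
$$

and therefore

$$
0<fw^t\le\sigma^{-(n-ts)}\exp\left\{-\frac{(1-\alpha\kappa)\,\mathrm{RSS}}{2\sigma^2}\right\}.
$$

As a function of $x=\sigma^{-2}$, the right side is $x^a\exp(-cx)$ with $c>0$ and, by (2b), $a\ge0$. It is thus bounded. Since $\pi$ is proper, $0<Z(t)<\infty$ for $0\le t\le\alpha$. In particular, every $q_\gamma$ can be normalized. Finally, for $\gamma\le1-\epsilon$, condition (3) gives $\gamma+r\epsilon\le1+(r-1)\epsilon\le\alpha$, so the moment (1) is finite. ■

*Proof of Proposition 1.* (i) The preceding proof shows that $\mathrm{RSS}>0$, that some $\alpha>1$ satisfies (2a)–(2c), and that every such $\alpha$ is at most $\alpha^*$. Conversely, let $1<\alpha<\alpha^*$. Then (2b) holds, and so does (2a) because $\lambda_H\le\kappa$. Condition (2c) is immediate if $\mathbf e_S=\mathbf 0$. Otherwise put $A=\mathbf I-\alpha H_S$, $\mathbf v=A^{-1}\mathbf e_S$ and $d=\mathbf e_S^{\mathrm T}A^{-1}\mathbf e_S>0$. Since $\alpha\kappa<1$,

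$$
\alpha d^2=\alpha(\mathbf e_S^{\mathrm T}\mathbf v)^2<\mathrm{RSS}\;\mathbf v^{\mathrm T}A\mathbf v=\mathrm{RSS}\;d.
$$

Division by $d$ gives (2c).

(ii) We know that $0<Z(1-\epsilon)<\infty$. By (1), it suffices to show that $Z(t)=\infty$ for $t=1+(r-1)\epsilon>\alpha^*$.

If $t>n/s$, then for every $\boldsymbol\beta$ the function $fw^t$ is asymptotic to the positive power $\sigma^{ts-n}$ as $\sigma\to\infty$.

Otherwise $t\kappa>1$. The set $\{\mathbf z:\|\mathbf z\|^2<t\|U_S\mathbf z\|^2\}$ is then nonempty, open and invariant under nonzero scaling, so it contains a point with last coordinate $\sqrt{\mathrm{RSS}}$. For this point, $U\mathbf z=\mathbf y-\mathbf X\boldsymbol\beta$ for some $\boldsymbol\beta$. Hence $\|\mathbf u\|^2-t\|\mathbf u_S\|^2<0$ on a nonempty open set of $\boldsymbol\beta$. For each $\boldsymbol\beta$ in that set, $fw^t\ge1/\sigma$ for all sufficiently small $\sigma$.

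When $\log\sigma$ is Cauchy, no positive power of $\sigma$ is integrable near infinity, and $1/\sigma$ is not integrable near zero. In both cases, then, the integral over $\sigma$ is infinite on a set of $\boldsymbol\beta$ with positive prior probability. Tonelli's theorem gives $Z(t)=\infty$. ■
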